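# Hard-Label Cryptanalytic Extraction of Neural Networks from Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptanalytic attacks can extract a ReLU network from its hard labels. They locate the decision boundary by bisection, so their inputs must be about as precise as the weights they recover. A classifier that accepts only pixels or bits does not allow such inputs.

We show that extraction is possible with inputs in $\{\pm1\}^d$, and we identify what limits its accuracy. For random ReLU networks of any fixed depth with rapidly decreasing widths, a polynomial-time attack recovers the raw output function, up to a positive factor, with error $d^{-\Omega(\log d)}$ on all of $[-1,1]^d$. For one hidden layer, extraction is computationally equivalent to the one-dimensional short integer solution (SIS) problem. Under a subexponential SIS assumption, polynomial time then yields between $\Omega(\log^2 d)$ and $\log^{3+o(1)}d$ bits of accuracy, although polynomially many queries can reveal $d^{\Omega(1)}$ bits.

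## 1 Introduction

Model extraction can be viewed as key recovery. The parameters $\theta$ of a network $f_\theta$ are the key, and the adversary chooses inputs and observes the responses. The strongest goal is a functionally equivalent copy [12]. When the response is the raw output $f_\theta(x)$, there are efficient attacks [5, 7], some with complete proofs [9].

**Hard-label setting.** Chen, Dong, Guo, Shen, Wang and Wang [8] showed that the sign of $f_\theta(x)$ can suffice. They collect points of the decision boundary, measure the affine transformation at each, and search for a matching network in exponential time. Carlini et al. [6] obtained polynomial time, under heuristic assumptions, from the points where the boundary bends. Their attack has since been examined and improved [10, 11, 18].

**Discrete inputs.** These attacks assume that arbitrary real vectors can be submitted. The image classifiers they target are designed for integer pixels. A recent attack tolerates a low-precision oracle, but it uses soft outputs and quantized weights [17].

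With both discrete inputs and hard labels, even one neuron is a problem. Lowd and Meek [14] noted a worst-case connection between Boolean features and subset sum. Learning a worst-case Boolean halfspace with weights in $\{0,\dots,t\}$ takes $d^{\Theta(t)}$ queries [1]. We therefore ask:

> *How many bits of the key do hard labels reveal when the inputs are discrete?*

### 1.1 Our Results and Techniques

**Results.** Write $d=d_0$ for the input dimension and $d_1,\dots,d_k$ for the hidden widths. Following [8], we allow a positive factor between the victim and the copy.

**Definition 1.** A function $\hat f$ is *$\varepsilon$-equivalent* to $f$ if $f$ is not constant on $[-1,1]^d$ and, for some $c>0$,
$$|\hat f(x)-cf(x)|\le \varepsilon c\,(\max f-\min f)\qquad\text{for all }x\in[-1,1]^d .$$
The maximum and minimum are taken over $[-1,1]^d$.

A *Gaussian network* has independent weights $N(0,1/d_{i-1})$ in layer $i$ and independent biases $N(0,1)$. An *$(m,L)$-solver* finds a signed subset of $m$ random numbers whose sum is nearly zero modulo $2^L$ (Section 3.1). A polynomial-time solver exists for $L=\Omega(\log^2m)$.

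**Theorem 1.** *There are constants $C,c_0>0$ with the following property. Fix $k\ge1$, and let $f$ be a $k$-deep Gaussian network with $d_{i-1}\ge d_i^C$ for $i=1,\dots,k$. Suppose we have an $(m,L)$-solver with $m=\lfloor d^{c_0}\rfloor$. Then an attack using $\mathrm{poly}(d)$ time, solver calls and hard-label queries in $\{\pm1\}^d$ outputs a network of the same architecture that is $2^{-L}d^{O(1)}$-equivalent to $f$. Its success probability tends to $1$ as $d_k\to\infty$.*

*In particular, error $d^{-\Omega(\log d)}$ is achievable in polynomial time, unconditionally.*

The experiments in [8] have a large input dimension and few neurons. In that regime we need no condition on the later layers.

**Theorem 2.** *Let the first weight matrix have independent $N(0,1/d)$ entries. Fix the hidden widths and all other parameters arbitrarily. With probability $1-o(1)$ as $d\to\infty$, a polynomial-time attack with hard-label queries in $\{\pm1\}^d$ produces an efficient classifier that returns the hard label of $f$ at every real $x\in[-1,1]^d$ with $|f(x)|>d^{-\Omega(\log d)}$.*

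Any real-input attack that tolerates errors in this narrow band can then be run offline. The next theorem shows that the solver cannot be avoided. Put $n'=d_2+\dots+d_k$.

**Theorem 3.** *Consider the networks of Theorem 1.*

1. *Let $k=1$ and $a\ge2$. Polynomial-time extraction from binary hard-label queries with $\varepsilon=2^{-\Omega(\log^a d)}$ is possible if and only if there is a polynomial-time $(m,\Omega(\log^a m))$-solver.*
2. *Under Assumption 1 (subexponential hardness of SIS), for every $\zeta>0$, no polynomial-time hard-label attack achieves $\varepsilon=2^{-(n'+\log d)^{3+\zeta}}$ with probability $1/2$. This holds even if each input coordinate has $\mathrm{poly}(d)$ equally spaced levels.*

Exhaustive search is an $(m,m-1)$-solver, so by Theorem 1 polynomially many labels can reveal $d^{\Omega(1)}$ bits. The obstacle is the cost of finding the right queries.

These results are asymptotic. The polynomials are large, and we report no experiments. The barrier protects only low-order bits and does not prevent a useful copy.

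**Techniques.** The primitive of [8], measuring one affine transformation, suits discrete inputs because it requires precise control of only one linear form. We use the hard label as a balance on which sets of flipped bits are weighed. Weights known to accuracy $\eta$ let the solver design sets whose effects nearly cancel. These sets refine the balance to accuracy $\eta/2$, and the process repeats.

To recover neurons, we match bends of the boundary, as in [6]. We never query a bend, but compute it from two measured affine transformations.

For the barrier, we show that an accurate attack must query very close to the boundary, and that such a query solves one-dimensional SIS. Brakerski and Vaikuntanathan [4] used this problem in a similar way to keep an adversary away from rounding boundaries. The exponents $2$ and $3$ are those known for number partitioning, due to Karmarkar and Karp [13] and to Vafa and Vaikuntanathan [16].

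**Organization.** Sections 2 and 3 give the model and the tools. Section 4 outlines the attack, and Section 5 proves Theorems 1 and 2. Section 6 proves Theorem 3. One probabilistic lemma is proved in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

A $k$-deep network computes $h^{(0)}=x$,
$$z^{(i)}=A^{(i)}h^{(i-1)}+b^{(i)},\qquad h^{(i)}=(z^{(i)})^+,\qquad f(x)=z^{(k+1)}\in\mathbb R,$$
where $t^+=\max(t,0)$. It has $n=d_1+\dots+d_k$ neurons. A neuron is *active* if its preactivation is positive. Where the activation pattern $\mathcal P$ is fixed, $f(x)=\Gamma_{\mathcal P}x+B_{\mathcal P}$. The *hard label* is $1$ if $f(x)>0$, and $0$ otherwise.

Norms are Euclidean unless marked, and the norm of an affine function is that of its coefficient vector. "With high probability" (w.h.p.) means with probability $1-o(1)$. We use the standard bound [19] that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie within $\sqrt b\pm(\sqrt a+t)$ except with probability $2e^{-t^2/2}$.

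### 2.2 Adversarial Goals and Assumptions

The adversary seeks an $\varepsilon$-equivalent model under the following assumptions.

- **Known architecture.** The depth and widths are given.
- **Discrete inputs.** Queries lie in $\mathcal X_q=\{-1,-1+1/q,\dots,1\}^d$. Rescaled 8-bit images lie in $\mathcal X_{255}$. Our attacks use only $\{\pm1\}^d$.
- **Exact labels.** The oracle returns the hard label of the exact value $f(x)$.

## 3 Auxiliary Concepts

### 3.1 One-Dimensional SIS

**Definition 2 (after [4]).** In the problem $\mathrm{SIS}_1(m,L,q)$, the input $u\in\mathbb Z_{2^L}^m$ is uniform. A solution is a nonzero $c\in\mathbb Z^m$ with $\|c\|_\infty\le q$ and $c\cdot u\equiv e\pmod{2^L}$ for some $|e|\le2qm$. An *$(m,L)$-solver* solves the case $q=1$ with probability at least $1/2$.

A solver also works for smaller $L$, by adding random high-order bits. A union bound over the $3^m$ candidates shows that $L\le2m$ for large $m$.

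**Lemma 1 (differencing [3, 13]).** *For $t=\lfloor(\log_2m-1)/2\rfloor$ there is a polynomial-time $(m,t^2)$-solver.*

*Proof.* Group the numbers by their lowest $t$ bits, pair them within groups, and replace each pair by its difference. Repeat with the next $t$ bits. A list of length $s$ yields one of length at least $(s-2^t)/2$. After $t$ rounds at least $m/2^t-2^t>0$ entries remain. Each is a nonempty signed sum that vanishes modulo $2^{t^2}$. ∎

From now on $m$ is large and $L$ is at least the value in Lemma 1.

### 3.2 Dials and Cancellers

Suppose the oracle returns the hard label of $\ell(x)=w\cdot x+\beta$. Fix a binary *base point*. A *move* is a set of coordinates to flip, and its *value* is the resulting change in $\ell$. Values of disjoint moves add.

**Definition 3.** A *dial of scale $\tau$* is a list of moves whose values meet every open subinterval of $[-2\tau,2\tau]$ of length $\tau/4$. For powers of two $\eta<\tau_0$, a *canceller of range $\tau_0$ and resolution $\eta$* consists of two dials of each scale $\tau_0,\tau_0/2,\dots,2\eta$. Different dials use disjoint coordinates.

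The adversary does not know the values, and a dial may contain arbitrary additional moves.

**Lemma 2.** *Take a point with $|\ell|\le\tau_0$ that agrees with the base on a canceller. Hard-label queries find a move inside the canceller after which $0<\ell\le\eta$.*

*Proof.* Suppose the current value $r$ has $|r|\le\tau$, and take the two dials of scale $\tau$. Identify moves with their values. Among the moves $Z$ of the first dial with $r+Z>0$, choose one minimizing
$$\#\{Y\text{ in the second dial}: r+Z+Y>0\}.$$
Some $Z^*$ has $0<r+Z^*<\tau/4$, and some $Y$ lies in $(-\tau/2,-\tau/4)$. Any $Z$ with $r+Z>\tau/2$ therefore has a strictly larger count than $Z^*$. The new value lies in $(0,\tau/2]$. Repeat for each scale. ∎

The next procedure works like a cyclic analog-to-digital converter.

**Lemma 3.** *Suppose $\|w\|_\infty\le m$, $\eta\le1$, $\tau_0\ge30m^5$, and $|\ell|\le\tau_0$ at the base. Suppose we have, on disjoint coordinates, six cancellers and a reference move whose value has absolute value $U\in[2m,2m^5]$. For any other coordinate $i$, we can compute $v_i$ with $|Uv_i-w_i|\le5\eta$ by $O(\log(m/\eta))$ applications of Lemma 2.*

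*Proof.* Use one canceller to bring $\ell$ into $(0,\eta]$, and leave it in place. We can now do two things with a move of value $y$, where $|y|\le\tau_0-\eta$.

- One query gives a sign, which equals that of $y$ unless $|y|\le\eta$.
- Applying the move and running a free canceller gives a *negated copy*, a move of value within $\eta$ of $-y$.

Spend a second canceller on a negated copy of the reference. We then have identified moves $R_+$ and $R_-$ with values within $\eta$ of $U$ and $-U$.

Let $X_0$ flip coordinate $i$. Its value $y_0=-2x_iw_i$ has $|y_0|\le U$. Given $X_j$ of value $y_j$, query its sign $\chi_j$. Let $X_{j+1}$ consist of $R_{\chi_j}$ and two negated copies of $X_j$. The four remaining cancellers hold these copies in alternating pairs. Then
$$y_{j+1}=-2y_j+\chi_jU+e_j,\qquad|e_j|\le3\eta .$$
Thus $|y_{j+1}|\le\max(U,2|y_j|-U)+5\eta$, and by induction $|y_j|\le U+5\eta(2^j-1)$.

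Stop at the first $T$ with $2^T\ge2m^5/\eta$. All values are at most $22m^5$ in absolute value, so they stay in range. Solving the recurrence gives
$$\Big|y_0-U\sum_{j<T}(-1)^j\chi_j2^{-j-1}\Big|\le3\eta+2^{-T}|y_T|\le9\eta .$$
Divide by $-2x_i$. ∎

## 4 Overview of the Extraction Attack

The attack treats the hidden layers in order.

- **Step 1: approach the boundary.** Query pairs of nearby inputs. When two labels differ, find a binary point close to the boundary.
- **Step 2: build cancellers.** On a small reserved set of coordinates, alternate between measuring weights and calling the solver.
- **Step 3: recover affine transformations.** Apply Lemma 3 to all coordinates.
- **Step 4: recover the layer.** Two transformations on opposite sides of a neuron span a plane containing its preactivation. Intersect such planes.
- **Step 5: advance.** Use the extracted layers to prescribe the input of the next layer, approximately, with binary queries.

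Steps 1 and 5 need only inverse-polynomial accuracy. All further accuracy comes from Steps 2 and 3.

## 5 Hard-Label Extraction from Binary Inputs

### 5.1 Zero-Deep Neural Network Extraction

**Lemma 4.** *There is an integer $C_0$ with the following property. Let $J$ be a set of $m^{C_0}$ coordinates. Let the $w_i$, $i\in J$, be independent $N(\mu_i,1)$ with $|\mu_i|\le m$, and let $\xi\in\{\pm1\}^J$ be uniform. With high probability over $w_J$, $\xi$ and the adversary's coins, the following holds simultaneously for all remaining weights, all $\beta$, and all binary $x^0$ such that*
$$\|w\|_\infty\le m,\qquad x^0_J=\xi,\qquad|\ell(x^0)|\le m^2 .$$
*The adversary finds a binary $x^*$ with $|\ell(x^*)|\le2^{-L}$, and numbers $v_i$, $i\notin J$, with $|Uv_i-w_i|\le5\cdot2^{-L}$ for a common $U>0$. It uses $\mathrm{poly}(d)$ time, queries and solver calls. Each query differs from $x^0$ only in $J$ and at most one further coordinate.*

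*Proof.* Start with base $x^0$. We build the objects of Lemma 3 on fresh coordinates of $J$. The range $\tau_0=m^{O(1)}$ is fixed at the end. A list is a dial of scale $\tau$ if it hits each of the 32 open cells of length $\tau/8$ in $[-2\tau,2\tau]$.

**The reference.** Flip $m^4$ coordinates. Given $\xi$, the value is Gaussian with variance $4m^4$. Its absolute value $U$ is at least $2m$ w.h.p., and at most $2m^5$ when $\|w\|_\infty\le m$. Choose an integer $b$ with $4m^6\le2^b<8m^6$, and put
$$\lambda=U2^{-b}\in\Big[\frac1{4m^5},\frac1{2m}\Big],\qquad\eta_0=2^{-b-4}.$$

**Dials of scale greater than $\eta_0$.** On a block of $t=4\tau_0^2$ coordinates, move from $\xi$ to an independent uniform string $\xi'$. Given both strings, the value is Gaussian with mean $\mu\cdot(\xi'-\xi)$. Its variance lies in $[t,4t]$ except with probability $e^{-t/8}$.

By Chebyshev's inequality, $|\mu\cdot\xi|\le2m\sqrt t$ with probability at least $3/4$. Divide this range into $4m$ intervals of length $\sqrt t$. By Cauchy–Schwarz, $\mu\cdot\xi$ and $\mu\cdot\xi'$ share an interval with probability at least $9/(64m)$. So the value has density $\Omega(1/(m\sqrt t))$ on $[-2\tau_0,2\tau_0]$. A list of $m^{O(1)}$ independent such moves is a dial of the required scale except with probability $e^{-m}$.

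**Finer dials: construction.** Suppose we have six cancellers of resolution $\eta$, with $2^{-L}<\eta\le\eta_0$. Twelve dials of scale $\eta$ will halve their resolution. Put $s=16U\eta$ and $Q=\lambda/s$. Then $Q$ is a known power of two between $1$ and $2^L$.

For one dial, take $M$ fresh blocks of $m$ coordinates. In each block:

1. Compute the $v_i$ by Lemma 3.
2. Run the solver on the numbers $\lfloor v_i/(16\eta)\rfloor$ modulo $Q$. Discard the block if it fails.
3. On the support of the solution $c$, reset the base to $c$ or $-c$, by a fair coin.

Flipping this support now has value $\mp2c\cdot w$. The dial lists all moves that flip the supports of two blocks. Resetting the base does not change the values of earlier moves.

**Finer dials: analysis.** Condition on $U$, and regard all coins as drawn in advance. The density of $w_i$ has total variation less than $1$. The step function equal to its infimum on each cell of $\lambda\mathbb Z$ therefore has mass at least $1-\lambda$. So we may generate $w_i$ in such a way that, with probability at least $1-\lambda$, it is *flat*: uniform in its cell, given the cell.

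Let $K_i=\lfloor w_i/s\rfloor$. Call a block *regular* if

- all its weights are flat,
- all are farther than $5\eta$ from $s\mathbb Z$, and
- the solver succeeds on $K\bmod Q$.

The first condition has probability at least $1-m\lambda\ge1/2$. Given the first, the second has probability at least $1-10m\eta/s\ge1/2$. Given both, $K\bmod Q$ is uniform. Blocks are thus independently regular with probability at least $1/8$.

In a regular block, Lemma 3 guarantees that the solver receives exactly $K\bmod Q$, whatever the measurement errors are. Its output therefore does not depend on $x^0$, $\beta$ or the weights outside $J$.

Condition on the set of regular blocks and on their vectors $K$ and $c$. The offsets $e_i=w_i-s(K_i+\frac12)$ in these blocks are independent and uniform on $[-a,a]$, where $a=s/2-5\eta\ge2\eta$. We have $c\cdot w=\nu+c\cdot e$, where
$$\nu=s\sum_ic_i(K_i+\tfrac12)\in\lambda\mathbb Z+\tfrac s2\{-5m,\dots,5m\}.$$
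When $\|w\|_\infty\le m$ we have $|\nu|\le2m^2$, so $\nu$ takes only $m^{O(1)}$ values. For a large enough polynomial $M$, there are at least $M/40$ disjoint pairs of regular blocks with equal $\nu$, except with probability $e^{-m}$.

With probability $1/2$ the two blocks of a pair have opposite coins. The move then has value $2S$, where $S$ is a sum of between $2$ and $2m$ independent uniform variables on $[-a,a]$. Let $S'$ omit one summand. It is symmetric, unimodal and bounded by $2ma$, so $\Pr[|S'|\le a/2]\ge1/(4m)$. Hence $S$ has density at least $1/(8ma)$ on $[-a/2,a/2]\supseteq[-\eta,\eta]$.

Since $a\le16m^5\eta$, each pair hits any given cell with probability $m^{-O(1)}$, independently of the other pairs. For a large enough polynomial $M$, all 32 cells are hit except with probability $e^{-m}$.

**Conclusion.** The finer dials use $F\le12LMm=m^{O(1)}$ coordinates, a bound that does not depend on $\tau_0$. Resetting them changes $\ell$ by at most $2mF$. Take for $\tau_0$ the least power of two above $30m^5+2mF$, so that the base always stays in range. A union bound over the $O(m)$ dials gives resolution $2^{-L}$. Lemmas 2 and 3 now provide $x^*$ and the $v_i$. ∎

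### 5.2 Recovering Affine Transformations

Put $c_0=1/(5C_0+10)$ and $m=\lfloor d^{c_0}\rfloor$. Call an error *negligible* if it is at most $2^{-L}d^{O(1)}$. This is smaller than every inverse polynomial. From now on $J$ is a reserved set of $m^{C_0+1}\le d^{1/5}$ coordinates, carrying a uniform string $\xi$.

This step needs only a randomly perturbed first layer. Let $A=\bar A+\sigma G\in\mathbb R^{d_1\times d}$, where $G$ is standard Gaussian, $d_1\le m$, and the columns of $\bar A$ have norm at most $m\sigma/2$. Let $\mathcal G$ be a set of at most $2^m$ unit vectors in $\mathbb R^{d_1}$, independent of $G$.

Call a binary $x^0$ *admissible* if $x^0_J=\xi$ and there are $\gamma\in\mathcal G$ and $\beta\in\mathbb R$ such that

- $|\gamma^\top Ax^0+\beta|\le m^2\sigma$, and
- the oracle returns the hard label of $\gamma^\top Ax+\beta$ at every binary $x$ with $\|A(x-x^0)\|\le d^{1/4}\sigma$.

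**Proposition 1.** *With high probability, for all admissible $x^0$ simultaneously, the adversary recovers $(\gamma^\top A,\beta)/\|\gamma^\top A\|$ with negligible error. It uses $\mathrm{poly}(d)$ time, binary queries and solver calls.*

*Proof.* With high probability all columns of $A$ have norm at most $m\sigma$. Fix $\gamma$. The entries of $w=A^\top\gamma/\sigma$ are independent Gaussians of variance $1$, and they and their means are bounded by $m$.

Split $J$ into $m$ parts and run Lemma 4 independently on each. Its queries move $Ax$ by at most $2(m^{C_0}+1)m\sigma\le d^{1/4}\sigma$, so they see a single halfspace. More than $m/3$ runs fail with probability at most $2^m\,o(1)^{m/3}$. Also, $w_{\max}=\max_{i\notin J}|w_i|\ge1$ except with probability $e^{-\Omega(d)}$. Both bounds survive a union bound over $\mathcal G$.

Divide the output of each run by $\max_{i\notin J}|v_i|$. Each coordinate is omitted by at most one run, so the coordinatewise median $\hat w$ equals $w/w_{\max}$ up to negligible error. The median of $-\hat w\cdot x^*$ over the runs gives the constant term in the same units. Normalize. ∎

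For a network with $n\le m$ neurons, take for $\mathcal G$ the normalized nonzero gradients of the output with respect to $z^{(1)}$, over all patterns. Proposition 1 then recovers the normalized pair $(\Gamma_{\mathcal P},B_{\mathcal P})$, at any depth and for arbitrary later layers.

### 5.3 $k$-Deep Neural Network Extraction

We prove Theorem 1. Here $\sigma=d^{-1/2}$. For large $C$, the following bounds hold w.h.p., and we assume them.

- The singular values of $A^{(l)}$ are $1\pm d_{l-1}^{-0.4}$, and its columns have norm at most $d_{l-1}^{-0.4}$.
- $\|b^{(l)}\|\le2\sqrt{d_l}$ for $l\le k$, and $1/d_k\le|b^{(k+1)}|\le d_k$.

In particular, all maps between layers are 2-Lipschitz.

Before stage $i$, the adversary holds layers $1,\dots,i-1$, with outputs $\hat h^{(l)}$. Up to a permutation and negligible parameter errors, $\hat h^{(l)}$ equals $h^{(l)}$ rescaled coordinatewise by factors $1\pm O(d_{l-1}^{-0.4})$. We set $\hat h^{(0)}=x$.

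At stage $i$, write $r=d_i$, $z=z^{(i)}$ and $W=A^{(i+1)}$. Let $g(z)$ be the output as a function of $z$. Choose
$$\rho\asymp r^{-K},\qquad\alpha=\rho^{3/2},\qquad N\asymp\alpha^{-2}\rho^{-1/4},$$
where $1/\rho$ is a power of four and $N$ is a power of two. Exponents hidden in $r^{O(1)}$ do not depend on $K$. We choose $K$ large, and then $C$ large.

**Trials.** Arrange a $1-o(1)$ fraction of the input coordinates of layer $i$ in an array with $2N$ rows, avoiding $J$ if $i=1$. Split its columns into four groups of relative sizes $1-\rho^2-2\alpha^2$, $\rho^2$, $\alpha^2$ and $\alpha^2$. Let $H$ be a Hadamard matrix of order $2N$ whose first row is all ones.

In trial $t\le N$, choose a sign for each group. Let $v$ have, in row $a$, the entries $H_{t+1,a}$ times the sign of their group. If $i=1$, the input of the layer is $v$, completed by fixed bits that agree with $\xi$. If $i>1$, it is $2\cdot\mathbf1+v$, with $v=0$ outside the array.

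The pieces belonging to different groups or trials are orthogonal to one another and to the fixed part. Since $A^{(i)}$ is Gaussian, the available preactivations are
$$X\pm\rho R\pm\alpha V\pm\alpha V'.$$
Here $X-\mu$, $R$, $V$ and $V'$ are independent centered Gaussian vectors with covariances $(1-o(1))I$. They are independent across trials, and independent of $\mu$ and the later layers. The common offset $\mu$ has independent centered Gaussian entries, of variance $1+o(1)$ if $i=1$ and $5$ if $i>1$. Except with probability $e^{-\Omega(r^2)}$, all four vectors have norm at most $r/10$ in every trial.

Put $Y=X+\rho R+\alpha V'$ and $Y'=X-\rho R+\alpha V$. The trial queries the two pairs
$$Y\pm\alpha V\qquad\text{and}\qquad Y'\pm\alpha V'.$$
Both lie in the ball $\mathcal B$ of radius $r\rho$ about $Y$. The trial is *used* if the label changes within each pair. It is a *$j$-trial* if it is used and $Y_jY'_j<0$. Let $S_t$ be the set of positive coordinates of $Y$ in trial $t$.

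A neuron of layers $i,\dots,k$ is *$\tau$-critical* at a point if its preactivation there has absolute value at most $r^2\tau$. Otherwise its state is constant within distance $2r\tau$.

**Lemma 5.** *With high probability, all of the following hold.*

*(a) In every used trial, no neuron is $\alpha$-critical at $Y$ or $Y'$, and at most one is $\rho$-critical at $Y$.*

*(b) Every $j\le r$ has at least two $j$-trials.*

*(c) For $t\ne t'$, if $T$ is obtained from $S_t\setminus S_{t'}$ by deleting at most two elements, then $\|(W^\top y)_T\|\ge\|y\|/10$ for all $y$.*

*(d) In every $j$-trial, $g=\ell+Gz_j^+$ on $\mathcal B$, where $\ell$ is affine, $\ell$ does not depend on $z_j$, and $1/(2N^2)\le|G|/\|\nabla\ell\|\le1$.*

The proof is in Appendix A.

**Carry out the trials when $i=1$.** The trial points are binary. Join the ends of a pair by flipping one bit at a time, and stop where the label changes. By Lévy's maximal inequality, w.h.p. all these paths stay within $r\alpha$ of their centers. In a used trial the stopping point is admissible, by Lemma 5(a) and $d^{-1/4}\le\alpha$.

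**Carry out the trials when $i>1$.** Given a target $\hat h^{(l)}\in[1,3]^{d_l}$ with $l\ge2$, use the pseudoinverse to set
$$\hat h^{(l-1)}=2\cdot\mathbf1+(\hat A^{(l)})^\dagger\big(\hat h^{(l)}-\hat b^{(l)}-2\hat A^{(l)}\mathbf1\big).$$
Each entry of the correction is $O(d_{l-1}^{-0.4}\sqrt{d_l})=o(1)$, so this is again a target in $[1,3]^{d_{l-1}}$. For $l=1$, fix $x_J=\xi$ and solve in the same way around $0$ on the other coordinates. This gives a real input $x\in[-1,1]^d$ that depends affinely on the target $\hat h^{(i-1)}$. All neurons before layer $i$ then have preactivation at least $3/4$.

To make $x$ binary, compute a vertex of
$$\{x'\in[-1,1]^d:\ \hat A^{(1)}x'=\hat A^{(1)}x,\ x'_J=\xi\}.$$
It has at most $d_1$ fractional coordinates. Rounding them leaves $A^{(1)}x$ changed by at most $d_1m\sigma$ plus a negligible amount, which is below $m^2\sigma/4$.

Rounding and the unknown scale factors move $z$ from its intended value by $O(m^2\sigma+d_{i-2}^{-0.4}\sqrt{d_{i-1}})\le1/d_{i-1}$. The output bias has bounded density, so this changes one of the $4N$ trial labels with probability $O(N/d_{i-1})=o(1)$.

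For a pair with different labels, bisect the segment between the two real inputs, rounding before each query. We obtain two binary points with different labels whose first-layer preactivations are within $m^2\sigma$. In a used trial either point is admissible. Indeed, moving $z^{(1)}$ by $d^{-1/4}$ keeps all earlier neurons active and keeps $z$ within $2r\alpha$ of the center of the pair.

**Recover the neurons up to sign and scale.** Proposition 1 gives the affine pieces of $g$ at $Y$ and $Y'$ in every used trial, up to positive factors. We express them as functions of $\hat h^{(i-1)}$. This is well conditioned, because the product of the earlier weight matrices has singular values $1+o(1)$. Norms in these coordinates and in the coordinates $z$ differ by factors $r^{O(1)}$.

Keep a trial if the lines spanned by its two pieces form an angle of at least $N^{-3}$. Let $\Pi_t$ be their span, which is then known with negligible error. Each piece vanishes near $Y$, so its norm is at most $r^{O(1)}$ times that of its gradient. By Lemma 5(d), every $j$-trial is therefore kept. There are two kinds of kept trial.

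- In a $j$-trial, $\Pi_t=\mathrm{span}(\ell,z_j)$, and $\nabla\ell$ is a vector $W^\top y$ restricted to $S_t\setminus\{j\}$.
- In any other trial, every element of $\Pi_t$ has as its gradient some $W^\top y$ restricted to $S_t$.

Suppose $\psi\in\Pi_t$ is within $\delta$ of $\Pi_{t'}$, where $t'\ne t$. Delete from $S_t\setminus S_{t'}$ the indices that flip in these two trials, if any. On the remaining set, the gradients of all elements of $\Pi_{t'}$ vanish. By Lemma 5(c), the vector $y$ associated with $\psi$ has norm at most $r^{O(1)}\delta$. Hence
$$\operatorname{dist}(\psi,\mathbb Rz_j)\le r^{O(1)}\delta\ \text{ if $t$ is a $j$-trial},\qquad\|\nabla\psi\|\le r^{O(1)}\delta\ \text{ otherwise}.\tag{1}$$

For each pair of kept trials, compute a unit vector $\psi\in\Pi_t$ closest to $\Pi_{t'}$. Accept it if the distance is at most $1/N$ and $\|\nabla\psi\|\ge N^{-1/2}$. By (1), applied to both trials, acceptance forces them to be $j$-trials for the same $j$.

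Conversely, the planes of two $j$-trials share $z_j$. By (1), a unit vector of $\Pi_t$ orthogonal to $z_j$ is at distance $r^{-O(1)}$ or more from $\Pi_{t'}$. This gap ensures that the singular value decomposition returns the line $\mathbb Rz_j$ with negligible error, and the result is accepted. By Lemma 5(b), merging duplicates leaves exactly the $r$ neurons of the layer.

**Recover the signs.** Normalize the recovered neurons and the measured pieces to have unit gradient. This rescales each $z_j$ by a factor of absolute value $1\pm O(d_{i-1}^{-0.4})$. Expand each piece in the basis formed by the neurons and the constant $1$.

The coefficient of neuron $j$ is negligible where that neuron is inactive. By Lemma 5(d), it exceeds $N^{-3}$ in absolute value on the active side of a $j$-trial. Choose a piece with such a coefficient, and orient the neuron to be positive at the point where the piece was measured. Lemma 5(a) gives a margin of at least $\alpha$ there. This completes stage $i$.

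**Recover the output layer.** At stage $k$, each measured piece is a positive multiple of
$$b^{(k+1)}+\sum_{j\text{ active}}a_j\hat z_j,$$
where the $\hat z_j$ are the recovered neurons and the $a_j$ are the correspondingly rescaled output weights. Divide each piece by the absolute value of its constant coefficient, which is $\Omega(1/d_k)$. Every neuron is active in some piece, so we obtain all $a_j/|b^{(k+1)}|$ and the sign of $b^{(k+1)}$.

We now have the parameters of a network computing $f/|b^{(k+1)}|$, with negligible error. The resulting error on $[-1,1]^d$ is also negligible. By (3) in Appendix A, w.h.p. the stage-one trials contain points with $f>1$ and with $f<-1$. Thus $\max f-\min f\ge2$, and Theorem 1 follows. ∎

### 5.4 Networks with Arbitrary Later Layers

We prove Theorem 2, using the solver of Lemma 1. Write $f(x)=g(Ax)$ with $g$ fixed. There is a finite hyperplane arrangement $\mathcal A$ on whose open cells the label of $g$ is constant. Let $\mathcal H\subseteq\mathcal A$ consist of the hyperplanes that separate two adjacent cells with different labels. A generic segment shows that all cells of $\mathcal A$ inside one cell of $\mathcal H$ have the same label. Almost surely no binary $x$ has $Ax$ on a hyperplane of $\mathcal A$.

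Use the Hadamard construction with two groups to query $N\asymp\alpha^{-3/2}$ pairs $X\pm\alpha V$, where $\alpha\asymp d^{-1/10}$. The common offset tends to zero in probability. With high probability:

- Every bit-flipping path stays within $\alpha\log d$ of its center.
- No center is within $2\alpha\log d$ of two hyperplanes of $\mathcal A$, since $N\alpha^2\log^2d\to0$.
- Every hyperplane of $\mathcal H$ causes a label change in some trial, since it does so with probability $\Omega(\alpha)$ per trial.
- The endpoints meet every cell of $\mathcal A$, and none is within $1/d$ of a hyperplane.

Let $\mathcal G$ consist of the unit normals of $\mathcal A$. Every label change then gives an admissible point. Proposition 1 returns at most $N$ affine functions with unit gradient that represent all of $\mathcal H$. Their error on $[-2,2]^d$ is at most a negligible $\varepsilon_1$.

To classify $x$, add Gaussian noise of standard deviation $10N\varepsilon_1$ to each coordinate. Resample until the noise has norm at most $20N\varepsilon_1\sqrt d$ and all listed functions exceed $\varepsilon_1$ in absolute value. Each attempt succeeds with probability at least $1/2$. The signs of the listed functions now identify the cell of $\mathcal H$. Return the label of an endpoint with the same signs.

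If $|f(x)|$ exceeds a suitable constant times $N\varepsilon_1\sqrt d$, then $f$ has the sign of $f(x)$ in a neighborhood of the perturbed point. The answer is therefore correct. ∎

## 6 The Limit of Extraction from Discrete Inputs

### 6.1 From Extraction to One-Dimensional SIS

Let the entries of $A^{(1)}$, $b^{(1)}$ and $b=b^{(k+1)}$ be independent Gaussians with arbitrary means and standard deviations at least $1/\Lambda$, where $\Lambda\ge1$. The other parameters are independent of these, and the whole distribution is efficiently samplable.

For a pattern $\mathcal P'$ of layers $2,\dots,k$, write the output as $\sum_jG_j(\mathcal P')h_j^{(1)}+B'(\mathcal P')+b$. Assume that, with probability at least $0.9$,
$$|f|\le\Lambda\text{ on }[-1,1]^d,\quad\text{and every nonzero }G_j(\mathcal P')\text{ has }|G_j(\mathcal P')|\ge1/\Lambda .\tag{2}$$

**Proposition 2.** *Suppose a hard-label attack with queries in $\mathcal X_q$ outputs an $\varepsilon$-equivalent model with probability at least $1/2$. Let $M=(d+1)d_1+1$ and*
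$$0\le L'\le\log_2(1/\varepsilon)-n'-\log_2(2000M\Lambda^3).$$
*Then $\mathrm{SIS}_1(M,L',q)$ can be solved with probability at least $2^{-n'}/5$, with polynomial overhead.*

*Proof.* Put $\delta=200\varepsilon\Lambda\le1/\Lambda$.

**The attack must approach the boundary.** Fix its coins and all parameters except $b$. Let $S$ be the set of $b$ for which the attack succeeds, $|f|\le\Lambda$ on the cube, and every query has $|f(x)|>\delta$.

Suppose $b,b+t\in S$ and $|t|\le\delta$. The two runs receive the same answers and output the same model. So
$$\varrho(f+e_1)=f+t+e_2,\qquad|e_1|,|e_2|\le\varepsilon(\max f-\min f),$$
for some $\varrho>0$. Comparing oscillations gives $|\varrho-1|\le2(1+\varrho)\varepsilon$, hence $|\varrho-1|\le5\varepsilon$. Evaluating at any point gives $|t|\le10\varepsilon\Lambda$.

Thus $S$ meets each interval of length $\delta$ in a set of diameter at most $10\varepsilon\Lambda$. The suprema of the density of $b$ over the cells of $\delta\mathbb Z$ sum to at most $2/\delta$. So $\Pr[b\in S]\le0.1$. With probability at least $0.3$, condition (2) holds and some query has $|f(x)|\le\delta$.

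**Such a query solves the problem.** Guess $\mathcal P'$ uniformly, and sample the network. Consider the numbers $G_jA^{(1)}_{ji}$ and $G_jb^{(1)}_j$ for $G_j\ne0$, together with $B'+b$. Call them $y_1,y_2,\dots$. There are at most $M$ of them. Given later layers that satisfy the second half of (2), they are independent Gaussians with standard deviations at least $\Lambda^{-2}$.

Put $\lambda=2^{-n'}/(10M\Lambda^2)$ and $Q=2^{L'}\le\lambda/\delta$. Given the instance $u$, replace $y_l$ by
$$\lambda\big(\lfloor y_l/\lambda\rfloor+(u_l+r_l)/Q\big),\qquad r_l\text{ uniform in }[0,1),$$
and adjust the corresponding parameter. This replaces each density by its average over the cells of $\lambda\mathbb Z$. The total statistical distance is at most $M\lambda\Lambda^2=2^{-n'}/10$.

Run the attack on this network. Without the replacement, the guess would be independent of the run. So with probability at least $(0.3-0.1)2^{-n'}$, the first query with $|f(x)|\le\delta$ exists and has pattern $\mathcal P'$.

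Let $p_j\in\{0,1\}$ be the first-layer states at that query. Then $qf(x)=c\cdot y$, where $c$ has the entries $qp_jx_i$, $qp_j$ and $q$, and zeros in unused positions. This is a nonzero integer vector with $\|c\|_\infty\le q$. Moreover,
$$c\cdot u\equiv Qqf(x)/\lambda-c\cdot r\pmod Q,$$
and the right side has absolute value at most $q+qM\le2qM$. The reduction tests the vector $c$ of every query and outputs a solution when it finds one.

Polynomially many bits of precision suffice for this simulation. Labels need to be correct only before that query, and the last inequality has slack. ∎

### 6.2 Proof of Theorem 3

We use the following form of Ajtai's SIS problem [2]. It is an average-case counterpart of the subexponential lattice assumption in [16].

**Assumption 1.** Fix $0<\vartheta<1/2$. For $\nu\to\infty$, put $T=2^{\nu^\vartheta}$ and $p=2^{\lceil3\nu^\vartheta\rceil}$. Given a uniform $H\in\mathbb Z_p^{\nu\times M}$ with $M\le T$, no algorithm running in time $T$ finds, with probability at least $1/T$, a nonzero integer vector $(c,t)$ with $Hc+t\equiv0\pmod p$ and $\|(c,t)\|_\infty\le T$.

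Gaussian networks satisfy the hypotheses of Section 6.1 with $\Lambda=2^{O(n')}d^{O(1)}$. The bound on $|f|$ follows from the norm bounds in Section 5.3. For a fixed $\mathcal P'$ with no entirely inactive layer, propagate the gradient backwards. Each step shrinks its norm by a factor below $t$ with probability at most $t\sqrt{d_1}$, as one sees from a single Gaussian coordinate. A union bound over $\mathcal P'$ and $j$ gives (2).

**Part 1.** One direction is Theorem 1. For the other, Proposition 2 with $n'=0$ and $q=1$ solves $\mathrm{SIS}_1(M,\Omega(\log^aM),1)$ with probability $1/5$. Running it on four disjoint groups of numbers raises this above $1/2$.

**Part 2.** Put $E=n'+\log d$ and $\nu=\lceil E^{2+\zeta/2}\rceil$. Choose $\vartheta<1/2$ with $\vartheta(2+\zeta/2)>1$. Then $T=2^{\omega(E)}$, and $L'=\nu\log_2p=O(E^{3+3\zeta/4})$ is allowed in Proposition 2.

Read the columns of $H$ as the base-$p$ digits of numbers $u_i=\sum_{l=0}^{\nu-1}H_{li}p^l$, which are uniform modulo $2^{L'}$. An attack would give a nonzero $c$ with $c\cdot u\equiv e$ and $|e|\le2qM$. Define the carries
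$$t_0=-e,\qquad t_{l+1}=\big((Hc)_l+t_l\big)/p .$$
By induction these are integers with $|t_l|\le2qM$. Thus $Hc+t\equiv0\pmod p$. The running time, the norm and the inverse success probability are all $2^{O(E)}<T$, contradicting Assumption 1. ∎

## 7 Conclusion

High-precision inputs are not necessary for hard-label extraction. For the networks studied here, one bit per input coordinate gives superpolynomially small error. For one hidden layer, extracting more bits amounts to solving a harder instance of one-dimensional SIS.

Several questions remain open.

- Can the attack handle networks whose widths are comparable to each other and to $d$?
- Can the term $n'$ be removed from Theorem 3, extending the equivalence to every fixed depth?
- Can the polynomials be reduced enough to attack 8-bit image classifiers in practice?

## Appendix A. Proof of Lemma 5

Let $\omega$ denote $\mu$ together with the later layers. Given $\omega$, the trials are independent and identically distributed. With high probability, $\|\mu\|_\infty^2=O(\log r)$.

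For distinct neurons $v_1,\dots,v_s$, among which we allow the output,
$$\Pr\big[|z_{v_l}(Y)|\le t_l\text{ for all }l\big]\le t_1\cdots t_s .\tag{$*$}$$
This probability includes the choice of $\omega$. To see it, reveal the layers in order. The coordinates of $Y$ are independent Gaussians of variance at least $1$, and each later preactivation contains its own $N(0,1)$ bias. The bound also holds at $Y'$. For neurons other than $j$, it holds at the point $Y^0$ obtained from $Y$ by setting coordinate $j$ to zero.

**Part (a).** In a used trial, $|g(Y)|\le r^2\alpha$. By $(*)$, a trial is used and has two $\rho$-critical neurons at $Y$ with probability at most $r^{O(1)}\alpha\rho^2$.

The event that $|g(Y)|\le r^2\alpha$ and some neuron is $\alpha$-critical at $Y$ has probability at most $r^{O(1)}\alpha^2$. Condition on such $Y$ and $\omega$, with at most one $\rho$-critical neuron. Then $g$ has at most two affine pieces on $\mathcal B$. The second pair can change label only if $Y'$ is within $r\alpha$ of one of two fixed hyperplanes. The conditional covariance of $Y'$ is at least $\rho^2I$, so this has probability $O(r\alpha/\rho)$.

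The same bounds hold with $Y$ and $Y'$ exchanged. The total failure probability is at most
$$Nr^{O(1)}(\alpha\rho^2+\alpha^3/\rho)=r^{O(1)}\rho^{1/4}=o(1).$$

**Part (c).** The $j$-th coordinates of $Y$ in two different trials have correlation at most $5/6+o(1)$. So each $j$ lies in $S_t\setminus S_{t'}$ independently, with probability at least $\arccos(5/6)/(2\pi)-o(1)>0.09$. Except with probability $e^{-\Omega(r)}$, we have $|T|\ge r/20$. These sets are independent of $W$. The singular value bound of Section 2.1 and a union bound over $O(N^2r^2)$ sets give (c).

**Part (d).** By (a), only neuron $j$ changes state on $\mathcal B$, and $Y^0\in\mathcal B$. Let $y$ be the gradient of the output with respect to $z^{(i+1)}$ at $Y^0$. Then $G=(W^\top y)_j$, and $\nabla\ell$ is $W^\top y$ restricted to $S_t\setminus\{j\}$. The trial is used, so $y\neq0$. By (c) and the norm bounds,
$$\|y\|/10\le\|\nabla\ell\|\le2\|y\|,\qquad|G|\le r^{-0.4}\|y\| .$$
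For every fixed trial and $j$, the vector $y$ is independent of column $j$ of $W$. Hence $|G|<\|y\|/N^2$ has probability at most $\sqrt r/N^2$. Take a union bound over the $Nr$ choices.

**Part (b): both labels occur.** Let $Z=Y+\alpha V$. We claim that, w.h.p. over $\omega$,
$$\Pr[g(Z)>1\mid\omega]\ge2/r\quad\text{and}\quad\Pr[g(Z)<-1\mid\omega]\ge2/r .\tag{3}$$
We use the familiar Gaussian limit of wide networks [15]. Fix $s$, and take copies $Z_1,\dots,Z_s$ that are independent given $\omega$. Given the outputs $h_1,\dots,h_s$ of a layer of width $d_l$, each neuron of the next layer has independent, centered Gaussian preactivations across these copies with covariance $1+h_a\cdot h_b/d_l$. Here independence is between neurons.

By the law of large numbers and induction, these covariances converge. Their diagonal entries agree, and their off-diagonal entries share a strictly smaller positive value. Strictness persists because the positive parts of a nondegenerate Gaussian pair are not almost surely equal.

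So $(g(Z_a))_{a\le s}$ converges in law to $(\zeta_0+\zeta_a)_{a\le s}$, where the $\zeta_a$ are independent nondegenerate Gaussians, identically distributed for $a\ge1$. If the first inequality in (3) fails, then all $g(Z_a)\le1$ with conditional probability at least $1-2s/r$. Its failure probability is therefore at most $\Pr[\zeta_0+\max_{1\le a\le s}\zeta_a\le1]+o(1)$. Letting $s\to\infty$ proves the first inequality, and the second is symmetric.

Let $\varphi_j(z)$ be $g(z)$ with $z_j$ replaced by $0$. Then $|g(z)-\varphi_j(z)|\le2r^{-0.4}|z_j|$. By (3), $\varphi_j(Z)$ has each label with conditional probability at least $1/r$.

**Part (b): the first pair.** Two independent copies of $Z$ have different labels under $\varphi_j$ with probability at least $1/r$. Join them by a quarter-circle rotation about $\mu$, in $O(1/\alpha)$ equal steps. Choose the steps so that consecutive points are at least as correlated as $Y\pm\alpha V$. The probability of a label change decreases as the correlation increases, by the Hermite expansion. Hence $\varphi_j$ changes label between $Y\pm\alpha V$ with probability $\Omega(\alpha/r)$.

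Remove from this event the cases in which

- a neuron other than $j$ is $\rho$-critical at $Y^0$, or
- $W$, restricted to the positive coordinates of $Y^0$, fails the bound in (c), or
- a norm bound on the trial vectors fails on the coordinates other than $j$.

By $(*)$ and the argument for (c), the removed cases have average probability at most $r^{O(1)}\alpha\rho$. By Markov's inequality, w.h.p. over $\omega$ their conditional probability is $o(\alpha/r)$ for every $j$.

The remaining event does not involve the $j$-th coordinates of the trial vectors. Independently, we have $Y_j\in[-2\rho,-\rho]$ and $|V_j|\le1$ with probability at least $\rho\,r^{-O(1)}$. Then $g$ itself changes label on the first pair. Moreover, $g=\ell+Gz_j^+$ on $\mathcal B$, with $|G|\le\|\nabla\ell\|/2$ and $|\ell(Y)|\le\rho\|\nabla\ell\|$.

**Part (b): the second pair.** Put $D=(Y'-Y)/(2\rho)$ and $u=\nabla\ell/\|\nabla\ell\|$, so that $u_j=0$. Given $Y$, $V$ and $\omega$, the pair $(D,V')$ is Gaussian, with mean of norm $o(1)$ and covariance $I+o(1)$. Require
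$$D_j\in[2,3],\qquad|V'_j|\le1,\qquad V'\cdot u\in[1,2],\qquad|\ell(Y')+GY'_j|<\alpha\|\nabla\ell\|/2 .$$
Given $D_j$, the last condition confines $D\cdot u$ to an interval of length $\alpha/(2\rho)$ inside $[-3,3]$. So the four conditions hold with probability $\Omega(\alpha/\rho)$, even after we discard failures of the norm bounds.

They imply that neuron $j$ is active at $Y'\pm\alpha V'$, and that $\nabla\ell\cdot V'+GV'_j\ge\|\nabla\ell\|/2$. The label therefore changes on the second pair.

Altogether, a trial is a $j$-trial with conditional probability at least
$$\Omega(\alpha/r)\cdot\rho\,r^{-O(1)}\cdot\Omega(\alpha/\rho)=\alpha^2r^{-O(1)} .$$
The expected number of $j$-trials is at least $\rho^{-1/4}r^{-O(1)}\ge r$. A Chernoff bound and a union bound over $j$ prove (b). ∎
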